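# WHICH METHOD OF INFERENCE IS THE MOST STABLE? ASYMPTOTIC OPTIMALITY OF LEAST SQUARES AND MAXIMUM ENTROPY FOR CONVEX FEASIBLE SETS

Claude

*Autonomous unpublished manuscript*

> Rules for selecting a vector from a compact convex feasible set are compared by the largest change in the selection that a perturbation of Hausdorff size $\varepsilon$ can cause. No postulate is imposed on the competing rules. For sets meeting the Euclidean ball of radius $r\ge\varepsilon/2$, the smallest achievable value tends, as the dimension grows, to the least squares bound $\sqrt{2r\varepsilon}$. For sets of distributions on $n$ points, with variation distance and $\varepsilon=n^{-o(1)}$, it is asymptotic to the root $\omega$ of $\omega\log\frac{1+\omega}{1-\omega}=\varepsilon\log n$, and so is the value for maximum entropy. The same holds for density matrices. We also treat vectors with arbitrarily many components in a fixed simplex, under $\ell_1$ perturbations and a convex symmetric loss. There the optimal stability constant, if finite, is attained by consistent, local and symmetric rules. For components in a compact interval, the only optimal family of such rules is least squares for squared error and, on a positive interval, minimum I-divergence for squared Hellinger distance.

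*Key words and phrases.* Hausdorff distance, linear inverse problems, maximum entropy, modulus of continuity, selection rule, tree-indexed Markov chain.

## 1. Introduction.

In a linear inverse problem, an unknown vector $\mathbf v$ is known to satisfy constraints

$$b_i'\le\sum_{j=1}^n a_{ij}v_j\le b_i'',\qquad i=1,\dots,k, \tag{1.1}$$

and one element of the resulting feasible set has to be chosen. The usual choice is the element of least Euclidean norm or, for probability vectors, of greatest entropy. Csiszár (1991) asked whether these two methods are the best ones. He saw no general criterion for comparing methods, and characterized them by postulates instead. Such a characterization leaves open whether something could be gained by abandoning the postulates.

We answer the original question for the criterion of worst-case stability. Constraints are known only approximately, so one wants nearby feasible sets to give nearby conclusions. Every method has a modulus of continuity with respect to the Hausdorff distance, and any two methods can be compared by their moduli. This comparison needs only a norm. It does not mention entropy, minimization or logical consistency.

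Our main result is that in high dimension the two standard methods have the smallest modulus *among all methods*, including the value of the constant. For least squares, the norm is Euclidean and the feasible sets meet a given ball (Theorem 1). For maximum entropy on $n$ points, the distance is variation distance and the perturbations have size $n^{-o(1)}$ (Theorem 2).

Stability also gives a reason for the postulates. In a model with arbitrarily many bounded components and $\ell_1$ perturbations, Theorem 3 shows that Csiszár's consistency and locality can be imposed without any loss in the stability constant. For scalar components, Theorem 4 shows that these two postulates, symmetry and optimal stability determine the method. When changes are measured by Hellinger distance, that method is I-divergence minimization.

Two restrictions should be kept in mind. First, optimality is asymptotic in the dimension. For fixed $n$ and $\varepsilon\to0$, the Steiner point has a modulus of order $\varepsilon$. Second, the lower bounds of Theorems 1 and 2 use polytopes, that is, systems (1.1) with no bound on $k$. We do not know whether the sharp constant in Theorem 2 persists if only equations are allowed. For the lower bound of Theorem 3, equations suffice.

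Section 2 contains the definitions and Section 3 the results. Section 4 gives the construction behind all our sharp lower bounds, and the proofs are completed in Section 5.

We end this section with earlier work. Other axiomatic derivations include Shore and Johnson (1980), Paris and Vencovská (1990) and Trésor, van de Laar and de Vries (2026). Topsøe (1979) and Grünwald and Dawid (2004) showed that maximum entropy is minimax for logarithmic loss. In that result the logarithm is part of the criterion, whereas in Theorem 2 it is not.

The upper bound in Theorem 1 is classical [Moreau (1977); cf. also Szeptycki and Van Vleck (1982)]. For arbitrary selections, the best Lipschitz constant in $R^n$ is known to be of order $\sqrt n$, and in infinite dimensions no selection is uniformly continuous on all bounded closed convex sets [cf. Przesławski and Yost (1989)]. The closest predecessor of Theorem 2 is due to Epasto, Mahdian, Mirrokni and Zampetakis (2020). They considered maps that approximately maximize a linear function over the simplex. They showed that the $\ell_\infty\to\ell_1$ Lipschitz constant must grow like $\log n$, so that exponential weights are optimal up to a constant factor. Related obstructions, based on blocks of geometrically growing sizes, appear in Braga et al. (2025). To our knowledge, the exact lower bounds proved here are new.

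Testing a norm by reversible Markov chains is an idea of Ball (1992). Inequality (3.4) and the averages (4.1) are relatives of his Markov cotype and of its Cesàro version in Mendel and Naor (2014). For chains indexed by trees, see Benjamini and Peres (1994).

## 2. Preliminaries, stability.

Logarithms are natural. We write $\Delta_n$ for the *closed* simplex of probability vectors in $R^n$, $H$ for entropy, and

$$I(\mathbf v\|\mathbf u)=\sum_i\Big(v_i\log\frac{v_i}{u_i}-v_i+u_i\Big)$$

for I-divergence. Distances in $\Delta_n$ are measured by the variation norm $\|\mathbf v\|=\frac12\sum|v_i|$. The Hausdorff distance for the norm in use is denoted by $d(C,C')$. The segment joining two points is $[\mathbf x,\mathbf y]$, and $a_n\sim b_n$ means $a_n/b_n\to1$.

DEFINITION 1. A *feasible set* in a convex set $S$ is a nonempty compact convex subset of $S$. A *selection rule* on $S$ is any map $\Pi$ that assigns to each feasible set $C$ a point $\Pi(C)\in C$. Its *modulus* is

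$$\omega(\Pi,\varepsilon)=\sup\{\|\Pi(C)-\Pi(C')\|:\ d(C,C')\le\varepsilon\}. \tag{2.1}$$

For $S=R^n$ with the Euclidean norm, $\omega_r(\Pi,\varepsilon)$ is the same supremum over pairs of sets that each contain a vector of norm at most $r$.

The last restriction expresses an a priori bound on the size of the unknown vector.

EXAMPLE 1. The *least squares rule* $\mathrm{LS}_n$ minimizes $\sum v_i^2$. The *maximum entropy rule* $\mathrm{ME}_n$ on $\Delta_n$ maximizes $H$.

Least squares can also be used on $\Delta_n$, but it is very unstable in variation distance. Let $n=2k+1$. Let $\mathbf u,\mathbf u'$ be uniform on two disjoint $k$-sets, and let $\mathbf e$ be the unit mass at the remaining point. Put

$$\mathbf p=\frac{\mathbf e+\mathbf u}2,\quad \mathbf p'=\frac{\mathbf e+\mathbf u'}2,\quad \mathbf x=\mathbf p'+\frac{\mathbf e-\mathbf u'}{2k},\quad \mathbf x'=\mathbf p+\frac{\mathbf e-\mathbf u}{2k}.$$

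Since $\mathbf p\cdot(\mathbf x-\mathbf p)=0$, least squares selects $\mathbf p$ from $[\mathbf p,\mathbf x]$. Likewise it selects $\mathbf p'$ from $[\mathbf x',\mathbf p']$. Its modulus at $\varepsilon=1/(n-1)$ is therefore at least $1/2$.

EXAMPLE 2. Some dependence on $n$ is unavoidable on $\Delta_n$, even for sets defined by equations. Let $t,t'$ be adjacent vertices of the 3-regular tree. Index the coordinates by the $n=2^{L+2}-3$ edges that lie on paths of length $L$ from $t$ or $t'$. Let $C_t$ be the convex hull of the uniform distributions on the edges of such paths from $t$, and define $C_{t'}$ similarly. These sets are cut out of $\Delta_n$ by flow conservation and the vanishing of some coordinates. Shifting a path by one edge shows that $d(C_t,C_{t'})\le1/L$.

Averaging a rule over the permutations of the coordinates does not increase its modulus. The averaged rule must select from $C_t$ the distribution that spreads mass $1/L$ evenly over each depth, and similarly for $C_{t'}$. The first distribution gives mass $2/3$ to the edges on the side of $t$, and the second gives them at most $1/3$. Hence $\omega(\Pi,1/L)\ge1/3$ for every rule.

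In our second model the unknown vector has $n$ components, such as pixels, each ranging over a fixed set $K$. Here $K$ is either $\Delta_m$, $m\ge2$, with the variation norm, or an interval $[a,b]$ with the absolute value. The interval is a rescaled copy of $\Delta_2$. On $K^n$ we use the norm $\sum_i\|v_i\|$.

DEFINITION 2. A *loss* is a continuous, jointly convex, symmetric function $c\colon K\times K\to[0,\infty)$ that vanishes exactly on the diagonal. The *stability constant* $\sigma(\Pi)$ of a rule on $K^n$ is the smallest $\sigma$ such that, for all feasible $C,C'$,

$$\sum_{i=1}^n c\big(\Pi(C)_i,\Pi(C')_i\big)\le\sigma\,d(C,C'). \tag{2.2}$$

It is infinite if there is no such $\sigma$.

DEFINITION 3. A rule is *consistent* if $\Pi(C)\in C'\subset C$ implies $\Pi(C')=\Pi(C)$. A rule on $K^n$ is *symmetric* if it commutes with permutations of the $n$ components. A family of rules $\Pi_n$ on $K^n$, $n\ge1$, is *local* if $\Pi_{n+k}(C\times C')=(\Pi_n(C),\Pi_k(C'))$.

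Consistency and locality are the postulates of Csiszár (1991), adapted to convex sets and to varying $n$.

## 3. Statement of results.

Every infimum over $\Pi$ below extends over all selection rules on the set in question.

THEOREM 1. *Let $0<\varepsilon\le2r$. On $R^n$ with the Euclidean norm, $\omega_r(\mathrm{LS}_n,\varepsilon)\le\sqrt{2r\varepsilon}$ for every $n$, and*

$$\lim_{n\to\infty}\ \inf_\Pi\ \omega_r(\Pi,\varepsilon)=\sqrt{2r\varepsilon}. \tag{3.1}$$

By restriction to subspaces, it follows that in an infinite-dimensional Hilbert space least squares minimizes $\omega_r(\Pi,\varepsilon)$ exactly, for all such $r$ and $\varepsilon$ at once.

For the next theorem, put

$$h(x)=x\log\frac{1+x}{1-x},\qquad 0\le x<1.$$

This function is convex and increases from $0$ to $\infty$. Its inverse is concave, and $h^{-1}(\tau)\sim\sqrt{\tau/2}$ as $\tau\to0$.

THEOREM 2. *Consider $\Delta_n$ with variation distance.*

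(i) *For $0<\varepsilon\le1/2$,*

$$\omega(\mathrm{ME}_n,\varepsilon)\le2\varepsilon+h^{-1}\Big(\varepsilon\log\frac{en}\varepsilon\Big). \tag{3.2}$$

(ii) *If $0<\varepsilon_n\le1$ and $\log(1/\varepsilon_n)=o(\log n)$, then*

$$\inf_\Pi\omega(\Pi,\varepsilon_n)\ \sim\ \omega(\mathrm{ME}_n,\varepsilon_n)\ \sim\ h^{-1}(\varepsilon_n\log n). \tag{3.3}$$

If also $\varepsilon_n\log n\to0$, the optimal modulus is thus asymptotic to $\sqrt{\frac12\varepsilon_n\log n}$. It rises from $0$ to $1$ on the scale $\varepsilon=\tau/\log n$, and maximum entropy is asymptotically optimal throughout this transition, even against rules designed for the particular $\varepsilon$.

COROLLARY. *Theorem 2 also holds for $n\times n$ density matrices, with trace distance $\frac12\|\cdot\|_1$ and von Neumann entropy.*

We turn to the second model. Given a stationary reversible Markov chain $Z_0,Z_1,\dots$ on a finite set $V$, and a function $g$ on $V$, write $\bar g(z)=E[g(Z_1)\mid Z_0=z]$. Let $\sigma^*$ be the smallest constant such that

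$$E\,c\big(g(Z_0),g(Z_1)\big)\le\sigma^*\,E\|g(Z_0)-\bar g(Z_0)\| \tag{3.4}$$

for all such chains and all $g\colon V\to K$. Put $\sigma^*=\infty$ if there is no such constant.

THEOREM 3. *Let $c$ be a loss on $K$.*

(i) *For rules on $K^n$, $\lim_{n\to\infty}\inf_\Pi\sigma(\Pi)=\sigma^*$. This remains true if the feasible sets are restricted to intersections of $K^n$ with affine subspaces.*

(ii) *If $\sigma^*<\infty$, there is a local family of consistent, symmetric rules with $\sigma(\Pi_n)\le\sigma^*$ for every $n$.*

THEOREM 4. *Let $c$ be a loss on $K=[a,b]$. Let $\psi$ be continuous and strictly increasing on $K$, with $\psi(a)=-\psi(b)$. Suppose that*

$$c(x,y)\le(x-y)(\psi(x)-\psi(y)), \tag{3.5}$$

*and that the ratio of the two sides tends to $1$ uniformly as $0<|x-y|\to0$. Then $\sigma^*=\psi(b)-\psi(a)$. Moreover, exactly one local family of consistent, symmetric rules has $\sigma(\Pi_n)\le\sigma^*$ for all $n$. It minimizes $\sum\varphi(v_i)$, where $\varphi'=\psi$.*

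COROLLARY. (i) *For $K=[-r,r]$ and $c=(x-y)^2$, we have $\sigma^*=2r$, and the family in Theorem 4 is least squares.*

(ii) *For $0<a<b$ and $c=(\sqrt x-\sqrt y)^2$, we have $\sigma^*=\frac14\log(b/a)$, and the family in Theorem 4 minimizes $I(\mathbf v\|\mathbf u)$, where all $u_i=\sqrt{ab}$. On feasible sets where $\sum v_i$ is fixed, this is maximum entropy.*

REMARK. Minimizing the Hellinger distance from a constant prior guess is also consistent, local and symmetric. By part (ii), it is not the most stable method in Hellinger distance.

## 4. Basic lemmas.

We attach a random polytope to each vertex of a tree of large degree. Adjacent polytopes will be close. However, each generating point of a polytope is tied to just one of the neighbors, so a selected point cannot be adapted to most of them.

A *test system* consists of the following:

- a stationary reversible Markov chain $Z_0,Z_1,\dots$ on a finite set $V$, all of whose states have positive probability;
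- a convex set $D\subset R^m$ and a map $g\colon V\to D$;
- affine maps $Q_z\colon D\to D$ with $Q_z(\bar g(z))=g(z)$, for $z\in V$.

Fix an integer $R\ge2$, and define functions of a sequence of states by

$$Y_0=g(z_0),\qquad Y_k=Q_{z_0}\cdots Q_{z_{k-1}}g(z_k),\qquad Y(z_0,\dots,z_{R-1})=\frac1R\sum_{k=0}^{R-1}Y_k. \tag{4.1}$$

Put $Y'=Y(z_1,\dots,z_R)$. All these functions take values in $D$. When their arguments are omitted inside an expectation, they are evaluated along the chain.

LEMMA 1. *We have $E[Y_k\mid Z_0]=E[Y\mid Z_0]=g(Z_0)$ and $E[Y'\mid Z_0]=\bar g(Z_0)$. Further,*

$$Y-Y'=(Q_{z_0}Y'-Y')-\frac{Y_R-Y_0}R. \tag{4.2}$$

PROOF. Suppose that $E[Y_{k-1}\mid Z_0]=g(Z_0)$, as is true for $k=1$. Since $Q_z$ is affine, the Markov property gives $E[Y_k\mid Z_0]=Q_{Z_0}\bar g(Z_0)=g(Z_0)$. The assertions about conditional means follow. Also $Q_{z_0}Y'=R^{-1}\sum_{k=1}^RY_k$, which is (4.2). □

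Take the $q$-regular tree, $q\ge2$, and two adjacent vertices $o,o'$. Paths are understood to have distinct vertices. Label $o$ by a state drawn from the stationary law. Proceeding outward, label each vertex by an independent transition from the label of its parent. By reversibility, the law of this labeling is invariant under all automorphisms of the tree. The labels along any path are distributed as the chain.

Now take $n$ independent copies $(Z^i_t)$, $i=1,\dots,n$, of this labeling. For a path $\gamma=(t_0,\dots,t_{R-1})$ put

$$\mathbf y^\gamma=\big(Y(Z^i_{t_0},\dots,Z^i_{t_{R-1}})\big)_{i=1}^n,\qquad C_t=\operatorname{conv}\{\mathbf y^\gamma:\ t_0=t\}\subset D^n. \tag{4.3}$$

Only finitely many labels will matter, so no question of measurability arises.

Let $|\cdot|$ be the Euclidean norm of $R^m$. Given $f\colon V\times V\to R^m$ with $|f|\le1$, set

$$\mu=E\,f(Z_0,Z_1)\cdot g(Z_0),\qquad\beta=E|Y|,\qquad B=\max|Y|.$$

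By Lemma 1, $|\mu|\le\beta\le B$.

Fix $\eta>0$ and a finite list of real functions on $V^{2R}$, called *statistics*. The list always includes

$$f(z_1,z_0)\cdot Y'\qquad\text{and}\qquad|Y'|. \tag{4.4}$$

By Lemma 1, the Markov property and reversibility, their expectations are $\mu$ and $\beta$. Call the labeling *typical* if the following holds along every path of $2R$ vertices that starts within distance $R$ of $o$: the average of each statistic over $i=1,\dots,n$ is within $\eta$ of its expectation. There are at most $q^{3R}$ such paths, and shorter paths with the same starting points can be extended to them. Let $\rho$ be the probability that the labeling is not typical. If everything but $n$ is fixed, then $\rho\to0$ by the law of large numbers.

LEMMA 2. (i) *For every labeling and every norm,*

$$d(C_o,C_{o'})\le\max\big\|\mathbf y^{(t_0,\dots,t_{R-1})}-\mathbf y^{(t_1,\dots,t_R)}\big\|, \tag{4.5}$$

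*where the maximum is over the paths $(t_0,\dots,t_R)$ starting at $o$ or $o'$.*

(ii) *If $\rho<1$, then for every selection rule $\Pi$ on $D^n$ there is a typical labeling for which*

$$\frac1n\sum_{i=1}^n\Big[f(Z_o^i,Z_{o'}^i)\cdot\Pi(C_o)_i+f(Z_{o'}^i,Z_o^i)\cdot\Pi(C_{o'})_i\Big]\ge2\mu-2\eta-\frac{4\beta}q-8B\rho. \tag{4.6}$$

PROOF. (i) The distance from a convex set is a convex function, so it suffices to consider the points $\mathbf y^\gamma$. Let $\gamma$ start at $o$. If its second vertex is $o'$, delete its first vertex and extend it by one step. Otherwise, put $o'$ in front and delete its last vertex. In both cases we obtain a path from $o'$, and the two paths form a pair occurring in (4.5). The same argument applies with $o$ and $o'$ interchanged.

(ii) For adjacent vertices $t,t'$ define the linear functional

$$\ell_{t,t'}(\mathbf v)=\frac1n\sum_i f(Z^i_t,Z^i_{t'})\cdot v_i,$$

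and let $X(t,t')=\ell_{t,t'}(\Pi(C_t))$. Always $|X(t,t')|\le B$.

Suppose that the labeling is typical, and let $\gamma$ start at $o$. For each of the $q-1$ neighbors $t$ of $o$ that are not on $\gamma$, the sequence $(t,\gamma)$ is a path. The first statistic in (4.4) gives $\ell_{o,t}(\mathbf y^\gamma)\ge\mu-\eta$ for these $t$. The second gives $n^{-1}\sum_i|y_i^\gamma|\le\beta+\eta$, so $\ell_{o,t}(\mathbf y^\gamma)\ge-\beta-\eta$ for the remaining neighbor. Summing over all neighbors $t$,

$$\frac1q\sum_t\ell_{o,t}(\mathbf y^\gamma)\ge\mu-\eta-\frac{2\beta}q.$$

This inequality is linear in $\mathbf y^\gamma$. It therefore holds at every point of $C_o$, and in particular at $\Pi(C_o)$.

By invariance of the labeling, $EX(t,t')$ has the same value for all ordered pairs of adjacent vertices. Taking expectations, we find that this value is at least $\mu-\eta-2\beta/q-2B\rho$.

The left side of (4.6) is $W=X(o,o')+X(o',o)$. Since $|W|\le2B$, its maximum over typical labelings is at least $EW-4B\rho$. This proves (4.6). □

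The last lemma is needed only for uniqueness. It is a version, for convex sets, of Lemma 1 of Csiszár (1991).

LEMMA 3. *Let $\Pi$ be a consistent, continuous rule on a compact convex set $S\subset R^N$, $N\ge2$, and let $\mathbf s$ be an interior point of $S$. Then, for some $\boldsymbol\theta\ne\mathbf 0$, the rule selects $\mathbf s$ from*

$$S(\boldsymbol\theta,\mathbf s)=\{\mathbf x\in S:\ \boldsymbol\theta\cdot(\mathbf x-\mathbf s)\ge0\}.$$

PROOF. Let $\mathbf u=\Pi(S)$. If $\mathbf u=\mathbf s$, any $\boldsymbol\theta$ will do. Otherwise, suppose that $F(\boldsymbol\theta)=\Pi(S(\boldsymbol\theta,\mathbf s))-\mathbf s$ never vanishes on the unit sphere. The map $F$ is continuous, and $\boldsymbol\theta\cdot F(\boldsymbol\theta)\ge0$. Hence $F/|F|$ is homotopic to the identity of the sphere, and so it is onto.

Thus some $S(\boldsymbol\theta,\mathbf s)$ has selection $\mathbf v=\mathbf s+\tau(\mathbf s-\mathbf u)$ with $\tau>0$. Consistency gives $\Pi([\mathbf s,\mathbf v])=\mathbf v$ and $\Pi([\mathbf u,\mathbf v])=\mathbf u$. As $\mathbf x$ runs from $\mathbf u$ to $\mathbf s$, the point $\Pi([\mathbf x,\mathbf v])$ moves continuously along a line from $\mathbf u$ to $\mathbf v$. For some $\mathbf x$ it equals $(\mathbf s+\mathbf v)/2$. Consistency then gives $\Pi([\mathbf s,\mathbf v])=(\mathbf s+\mathbf v)/2$, a contradiction. □

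## 5. Proof of the main results.

PROOF OF THEOREM 1. Let $\mathbf p,\mathbf p'$ be the least squares selections from $C,C'$. Both have norm at most $r$. Choose $\mathbf x\in C$ within $\varepsilon$ of $\mathbf p'$. Since $\mathbf p\cdot(\mathbf x-\mathbf p)\ge0$,

$$\mathbf p\cdot(\mathbf p-\mathbf p')\le\mathbf p\cdot(\mathbf x-\mathbf p')\le r\varepsilon.$$

Adding the corresponding inequality for $\mathbf p'$ gives $\|\mathbf p-\mathbf p'\|^2\le2r\varepsilon$.

For the lower bound we may rescale so that $r=1$ and $\|\mathbf v\|^2=n^{-1}\sum v_i^2$. Fix $0<\alpha<1$. Use the chain on $\{-1,1\}$ that starts from the uniform law and changes sign with probability $\varepsilon/2$. Let $D$ be the real line, and put

$$g(z)=\alpha z,\qquad Q_zy=y+\varepsilon g(z),\qquad f(z,z')=\frac{z-z'}2.$$

This is a test system because $\bar g=(1-\varepsilon)g$. We have $2\mu=\alpha\varepsilon$ and $Ef(Z_0,Z_1)^2=\varepsilon/2$.

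Along the chain,

$$Y_R-Y_0=\sum_{k<R}\big(g(Z_{k+1})-\bar g(Z_k)\big)$$

is a sum of $R$ orthogonal terms, each with second moment at most 1. By (4.2),

$$\big(E(Y-Y')^2\big)^{1/2}\le\alpha\varepsilon+R^{-1/2}.$$

Fix $R$ so that the right side is less than $\varepsilon$. This also fixes $B$ and $\beta$. Add to (4.4) the statistics

$$(Y-Y')^2,\qquad f(z_0,z_1)^2,\qquad Y(z_{R-1},\dots,z_0)\,Y(z_{R-1},\dots,z_{2R-2}).$$

Given $Z_{R-1}$, the two factors of the last statistic are independent, and each has mean $g(Z_{R-1})$. Its expectation is therefore $\alpha^2$.

Consider a typical labeling. If $\eta$ is small, (4.5) gives $d(C_o,C_{o'})\le\varepsilon$. Next choose $q$ paths from $o$ with distinct first steps. Any two of them join to form a path, so the mean of the $q$ corresponding points has squared norm at most $B^2/q+\alpha^2+\eta$. For large $q$ and small $\eta$, it follows that $C_o$ meets the unit ball. The same applies to $C_{o'}$.

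Since $f$ is antisymmetric, (4.6) and the Cauchy–Schwarz inequality show that, for large $n$, every rule satisfies

$$\omega_1(\Pi,\varepsilon)\ge\frac{\alpha\varepsilon-2\eta-4\beta/q-8B\rho}{\sqrt{\varepsilon/2+\eta}}.$$

Let $n\to\infty$, then $\eta\to0$, then $q\to\infty$, and finally $\alpha\to1$. The right side tends to $\sqrt{2\varepsilon}$. □

PROOF OF THEOREM 2. (i) We use two standard facts. If $\mathbf p$ maximizes entropy on a convex set $C$, then

$$I(\mathbf x\|\mathbf p)\le H(\mathbf p)-H(\mathbf x),\qquad\mathbf x\in C \tag{5.1}$$

[Csiszár (1975)]. If $\|\mathbf x-\mathbf y\|\le\varepsilon\le1/2$, then Fano's inequality, applied to a maximal coupling, gives

$$|H(\mathbf x)-H(\mathbf y)|\le\varepsilon\log n+H(\varepsilon,1-\varepsilon)\le\varepsilon\log(en/\varepsilon). \tag{5.2}$$

Let $\mathbf p,\mathbf p'$ be the maximum entropy selections from $C,C'$, where $d(C,C')\le\varepsilon$. Choose $\mathbf x\in C$ within $\varepsilon$ of $\mathbf p'$, and $\mathbf x'\in C'$ within $\varepsilon$ of $\mathbf p$. By (5.1) and (5.2),

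$$I(\mathbf x\|\mathbf p)+I(\mathbf x'\|\mathbf p')\le2\varepsilon\log(en/\varepsilon). \tag{5.3}$$

We may suppose that $\|\mathbf p-\mathbf p'\|>2\varepsilon$. Put $A=\{i:p_i>p_i'\}$, $s=\mathbf p(A)-\varepsilon$ and $s'=\mathbf p'(A)+\varepsilon$. Then $s-s'=\|\mathbf p-\mathbf p'\|-2\varepsilon$, and

$$\mathbf x(A)\le s'<s\le\mathbf p(A),\qquad\mathbf p'(A)\le s'<s\le\mathbf x'(A).$$

Passing to the partition $\{A,A^c\}$ does not increase I-divergence, and binary I-divergence decreases when its arguments move toward each other. Hence the left side of (5.3) is at least the sum of the two divergences between $(s,1-s)$ and $(s',1-s')$. That sum is

$$(s-s')\int_{s'}^s\frac{du}{u(1-u)}\ge2h(s-s').$$

The last inequality holds because, among intervals of a given length, the integral is smallest for the one centered at $1/2$. This proves (3.2).

(ii) Write $\varepsilon=\varepsilon_n$ and $\tau=\varepsilon\log n$. By passing to subsequences, we may suppose that $\tau$ is bounded or that $\tau\to\infty$. The second case follows from the first. Indeed, moduli are nondecreasing in $\varepsilon$ and at most 1, and we can compare with $\varepsilon=T/\log n$ for arbitrarily large $T$.

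Let $\tau$ be bounded. Then $h^{-1}(\tau)$ is of order $\sqrt\tau$, so $\varepsilon=o(h^{-1}(\tau))$. By (3.2) and the concavity of $h^{-1}$,

$$\omega(\mathrm{ME}_n,\varepsilon)\le(1+o(1))h^{-1}(\tau).$$

For the lower bound, fix $0<\kappa<1/3$ and put

$$\delta=h^{-1}\big((1-3\kappa)\tau\big),\qquad\lambda=\frac{1+\delta}{1-\delta},\qquad L=\Big\lceil\frac\delta{(1-\kappa)\varepsilon}\Big\rceil,\qquad M=\lambda^L.$$

Then $\delta\ge(1-3\kappa)h^{-1}(\tau)$, $\varepsilon=o(\delta)$, and $\lambda$ is bounded. Since $\delta\log\lambda=(1-3\kappa)\varepsilon\log n$, we have for large $n$

$$M\le\lambda\,n^{(1-3\kappa)/(1-\kappa)}\le n^{1-\kappa}. \tag{5.4}$$

Define a reversible chain on $\{0,\dots,L\}$ by

$$P(Z_0=k,\,Z_1=k+1)=P(Z_0=k+1,\,Z_1=k)=\zeta\lambda^{-k},\qquad0\le k<L,$$

where $\zeta$ makes these probabilities sum to 1. Let $g(k)=\alpha\lambda^k$, with $\alpha$ chosen so that $Eg(Z_0)=1$. Thus $\alpha\le1$ and $L\zeta\alpha(\lambda+1)=1$. For every $k<L$,

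$$\zeta\lambda^{-k}\big(g(k+1)-g(k)\big)=\zeta\alpha(\lambda-1)=\delta/L.$$

It follows that $\bar g(k)=g(k)$ for $0<k<L$, and that

$$E|g(Z_0)-g(Z_1)|=2\delta,\qquad E|g(Z_0)-\bar g(Z_0)|=2\delta/L. \tag{5.5}$$

Let $D=[g(0),g(L)]$. Let $Q_k$ be the identity for $0<k<L$, and the constant map with value $g(k)$ for $k=0,L$. This is a test system. With $f(z,z')=\operatorname{sign}(z-z')$, we have $\mu=\delta$, $\beta=1$ and $B\le M$. Choose

$$q=R=\lceil2/(\kappa\varepsilon)\rceil,\qquad\eta=\kappa\varepsilon/3.$$

Given $Z_0$, the variable $Q_{Z_0}Y'-Y'$ does not change sign, and its mean is $g(Z_0)-\bar g(Z_0)$. Also, $Y_0$ and $Y_R$ are positive with mean 1. Hence (4.2) and (5.5) give

$$E|Y-Y'|\le\frac{2\delta}L+\frac2R\le(2-\kappa)\varepsilon. \tag{5.6}$$

Apply construction (4.3) with $N=n-1$ components, adding $|Y-Y'|$ to the statistics (4.4). Each of the three statistics is bounded in absolute value by $M$ and has first absolute moment at most 2. Its variance is therefore at most $2M$. Bernstein's inequality yields

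$$\rho\le6q^{3R}\exp\Big(-\frac{N\eta^2}{6M}\Big).$$

Here $q$, $R$ and $1/\eta$ are $n^{o(1)}$. By (5.4), $\rho\le\exp(-n^{\kappa/2})$ for large $n$. In particular $M\rho=o(\varepsilon)$.

It remains to pass to probability vectors. Write $\operatorname{av}(\mathbf y)=N^{-1}\sum y_i$, and define an injective affine map by

$$J\mathbf y=\Big(\frac{\mathbf y}{(1+\eta)N},\ 1-\frac{\operatorname{av}(\mathbf y)}{1+\eta}\Big).$$

In the variation norm,

$$\|J\mathbf y-J\mathbf y'\|=\frac{N^{-1}\sum|y_i-y_i'|+|\operatorname{av}(\mathbf y)-\operatorname{av}(\mathbf y')|}{2(1+\eta)}. \tag{5.7}$$

For a typical labeling, $|\operatorname{av}(\mathbf y)-1|\le\eta$ on both $C_o$ and $C_{o'}$. So $JC_o$ and $JC_{o'}$ lie in $\Delta_n$. By (4.5), (5.6) and (5.7),

$$d(JC_o,JC_{o'})\le\tfrac12\big((2-\kappa)\varepsilon+3\eta\big)=\varepsilon.$$

Let $\Pi$ be any rule on $\Delta_n$. Define a rule on $D^N$ by $C\mapsto J^{-1}\Pi(JC)$ when $JC\subset\Delta_n$, and arbitrarily otherwise. Apply (4.6) to this rule. Since $f$ is antisymmetric and $|f|\le1$, (5.7) gives

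$$\omega(\Pi,\varepsilon)\ge\frac{2\delta-2\eta-4/q-8M\rho}{2(1+\eta)}=(1-o(1))\delta,$$

uniformly in $\Pi$. As $\kappa$ can be arbitrarily small, (3.3) follows.

For the corollary, the lower bound is obtained by restricting a rule to sets of diagonal matrices. In the upper bound, (5.1) is again the first-order condition for a maximum, and (5.2) holds for trace distance by Audenaert (2007). Replace $A$ by the projection onto the positive eigenspace of $\mathbf p-\mathbf p'$. Quantum relative entropy does not increase under the corresponding two-outcome measurement [Lindblad (1975)], so the rest of the proof of (i) is unchanged. □

PROOF OF THEOREM 3. We may take $K=\Delta_m$. We first prove that $\liminf_n\inf_\Pi\sigma(\Pi)\ge\sigma^*$.

Fix a chain and a map $g$ as in (3.4), and let $D=K$. For each $z$, take a maximal coupling of the distributions $\bar g(z)$ and $g(z)$. Let $Q_z$ be a transition matrix realizing this coupling, so that $Q_z\bar g(z)=g(z)$. For $y\in K$,

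$$\|Q_zy-y\|\le\sum_jy_j\big(1-Q_z(j,j)\big).$$

The right side is linear in $y$, and it equals $\|g(z)-\bar g(z)\|$ at $y=\bar g(z)$. By Lemma 1,

$$E\|Y-Y'\|\le E\|g(Z_0)-\bar g(Z_0)\|+1/R. \tag{5.8}$$

Fix $\kappa>0$. For each unordered pair of states choose an affine minorant

$$c(x,y)\ge e(z,z')+f(z,z')\cdot x+f(z',z)\cdot y \tag{5.9}$$

that is within $\kappa$ of $c$ at $(g(z),g(z'))$. For $z=z'$ take the zero function. By the symmetry of $c$, (5.9) holds for both orders of the pair if $e$ is taken symmetric. We then have

$$Ee(Z_0,Z_1)+2Ef(Z_0,Z_1)\cdot g(Z_0)\ge Ec\big(g(Z_0),g(Z_1)\big)-\kappa.$$

Apply Lemma 2 to a positive multiple of $f$ that is bounded by 1, with the additional statistics $e(z_0,z_1)$ and $\|Y-Y'\|$. Take $R$ and $q$ large and $\eta$ small. For all large $n$ and every rule, (4.5), (4.6), (5.8) and (5.9) provide sets $C,C'$ with

$$\begin{aligned}
n^{-1}d(C,C')&\le E\|g(Z_0)-\bar g(Z_0)\|+\kappa,\\
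n^{-1}\sum_ic\big(\Pi(C)_i,\Pi(C')_i\big)&\ge Ec\big(g(Z_0),g(Z_1)\big)-2\kappa.
\end{aligned}\tag{5.10}$$

This proves the lower bound.

To see that equations suffice, note that each polytope used is the convex hull of $k$ points, where $k$ depends only on $q$ and $R$. For every polytope $C$ of this kind fix a list $\mathbf y^1,\dots,\mathbf y^k$ of such points. Let $e_1,e_2$ be two vertices of $K$, and let $\hat C$ consist of the vectors

$$\Big(\sum_j\alpha_j\mathbf y^j,\ \big((1-\alpha_j)e_1+\alpha_je_2\big)_{j=1}^k\Big),\qquad\boldsymbol\alpha\in\Delta_k.$$

This set is the intersection of $K^{n+k}$ with an affine subspace, and $d(\hat C,\hat C')\le d(C,C')+2$. Apply (5.10) to the rule given by the first $n$ components of $\Pi(\hat C)$. The additional 2 is negligible as $n\to\infty$.

We now prove (ii), which also completes (i). Let $U=[-\sigma^*/4,\sigma^*/4]^m$, so that $\max_{u\in U}u\cdot x=\frac12\sigma^*\|x\|$. Let $F\subset K$ be finite. Any symmetric probability distribution on $F\times F$ is the law of $(Z_0,Z_1)$ for a stationary reversible chain. Taking $g$ to be the identity, we get from (3.4)

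$$\begin{aligned}
\max_{\psi\colon F\to U}E\big(\psi(Z_0)-\psi(Z_1)\big)\cdot(Z_0-Z_1)&=\max_{\psi\colon F\to U}2E\,\psi(Z_0)\cdot\big(g(Z_0)-\bar g(Z_0)\big)\\
&=\sigma^*E\|g(Z_0)-\bar g(Z_0)\|\ \ge\ Ec(Z_0,Z_1).
\end{aligned}$$

By the minimax theorem, a single map $\psi\colon F\to U$ satisfies

$$(\psi(x)-\psi(y))\cdot(x-y)\ge c(x,y) \tag{5.11}$$

for all $x,y\in F$. By compactness of $U^K$, some $\psi\colon K\to U$ satisfies (5.11) on all of $K$.

Let $\Psi(x)$ be the convex hull of all limits of sequences $\psi(x_j)$ with $x_j\to x$. The map $\Psi$ has nonempty compact convex values and a closed graph. Since $c$ is continuous, (5.11) holds with arbitrary elements of $\Psi(x)$ and $\Psi(y)$ in place of $\psi(x)$ and $\psi(y)$.

Given a feasible set $C\subset K^n$, apply Kakutani's fixed point theorem on $C\times U^n$ to

$$(\mathbf p,\mathbf u)\mapsto\Big(\operatorname*{argmin}_{\mathbf x\in C}\ \mathbf u\cdot\mathbf x\Big)\times\prod_i\Psi(p_i).$$

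We obtain $\mathbf p\in C$ and $u_i\in\Psi(p_i)$ such that

$$\mathbf u\cdot(\mathbf x-\mathbf p)\ge0\qquad\text{for all }\mathbf x\in C. \tag{5.12}$$

Let $(\mathbf p',\mathbf u')$ be such a pair for $C'$. Taking $\mathbf x\in C$ nearest to $\mathbf p'$ gives

$$\mathbf u\cdot(\mathbf p-\mathbf p')\le\mathbf u\cdot(\mathbf x-\mathbf p')\le\tfrac12\sigma^*d(C,C').$$

Adding the corresponding inequality for $C'$, we obtain

$$\sum_ic(p_i,p_i')\le(\mathbf u-\mathbf u')\cdot(\mathbf p-\mathbf p')\le\sigma^*d(C,C'). \tag{5.13}$$

With $C'=C$, this shows that $\mathbf p$ is unique. Set $\Pi_n(C)=\mathbf p$. Then $\sigma(\Pi_n)\le\sigma^*$. Condition (5.12) is preserved on passing to subsets that contain $\mathbf p$, on forming products and on permuting components. By uniqueness, the family is consistent, local and symmetric. □

PROOF OF THEOREM 4. Put $\sigma=\psi(b)-\psi(a)$, so that $|\psi|\le\sigma/2$. Let $\Pi_n^\varphi$ be the rule that minimizes $\sum\varphi(v_i)$. This family is consistent, local and symmetric. Its selections satisfy (5.12) with $u_i=\psi(p_i)$. By (3.5) and the derivation of (5.13), $\sigma(\Pi_n^\varphi)\le\sigma$. Theorem 3 now gives $\sigma^*\le\sigma$.

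For the reverse inequality, divide $[a,b]$ into $L$ intervals of length $\kappa=(b-a)/L$. Let $(Z_0,Z_1)$ be a uniformly chosen ordered pair of adjacent division points, and let $g$ be the identity. Then $E|g(Z_0)-\bar g(Z_0)|=\kappa/L$, while $Ec(Z_0,Z_1)\sim\sigma\kappa/L$ as $L\to\infty$. Hence $\sigma^*=\sigma$.

Now let $(\Pi_n)$ be any local family of consistent, symmetric rules with $\sigma(\Pi_n)\le\sigma$. These rules are continuous, by (2.2). Let $\mathbf v^0\in(a,b)^n$ be the vector whose components all equal the zero of $\psi$. Fix $\mathbf p\in(a,b)^n$ with $\mathbf p\ne\mathbf v^0$.

Take $\kappa>0$ so small that all $p_i$ lie in $(a+\kappa,b-\kappa)$. Let $\mathbf w$ list the points of a grid in $[a+\kappa,b-\kappa]$ that contains both endpoints and has mesh at most $\kappa/2$. Put $\mathbf s=(\mathbf p,\mathbf w)$, an interior point of a cube $S=K^N$. By Lemma 3, $\Pi_N$ selects $\mathbf s$ from some $S(\boldsymbol\theta,\mathbf s)$. Normalize $\boldsymbol\theta$ so that $\max|\theta_i|=\sigma/2$.

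Consider indices with $0<s_i-s_j\le\kappa/2$. Let $\mathbf s'$ and $\boldsymbol\theta'$ result from interchanging components $i$ and $j$. By symmetry, $\mathbf s'$ is selected from $S(\boldsymbol\theta',\mathbf s')$. Put

$$\Gamma=\max\{0,\ \boldsymbol\theta\cdot(\mathbf s-\mathbf s')\}=\max\{0,\ (\theta_i-\theta_j)(s_i-s_j)\}\le\sigma\kappa/2.$$

Choose $k$ with $|\theta_k|=\sigma/2$. Move the $k$th component of $\mathbf s'$ by $2\Gamma/\sigma\le\kappa$ in the direction of the sign of $\theta_k$. This gives a point $\mathbf x\in S(\boldsymbol\theta,\mathbf s)$. In the same way we find $\mathbf x'\in S(\boldsymbol\theta',\mathbf s')$ within $2\Gamma/\sigma$ of $\mathbf s$.

The segments $[\mathbf s,\mathbf x]$ and $[\mathbf x',\mathbf s']$ are at Hausdorff distance at most $2\Gamma/\sigma$. By consistency, their selections are $\mathbf s$ and $\mathbf s'$. So (2.2) gives $2c(s_i,s_j)\le2\Gamma$. In particular $\Gamma>0$, and

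$$\theta_i-\theta_j\ge\frac{c(s_i,s_j)}{s_i-s_j}\ge(1-o(1))\big(\psi(s_i)-\psi(s_j)\big), \tag{5.14}$$

uniformly as $\kappa\to0$.

For $i\le n$, sum (5.14) along the grid from $a+\kappa$ to $p_i$, and also from $p_i$ to $b-\kappa$. As all components of $\boldsymbol\theta$ lie in $[-\sigma/2,\sigma/2]$, we get

$$\theta_i+\frac\sigma2\ge\psi(p_i)-\psi(a)-o(1),\qquad\frac\sigma2-\theta_i\ge\psi(b)-\psi(p_i)-o(1).$$

Thus $\theta_i\to\psi(p_i)$ as $\kappa\to0$.

Let $G=\{\mathbf x\in K^n:\sum_{i\le n}\theta_i(x_i-p_i)\ge0\}$. The set $G\times\{\mathbf w\}$ contains $\mathbf s$ and lies in $S(\boldsymbol\theta,\mathbf s)$. Consistency and locality give $\Pi_n(G)=\mathbf p$. Since $\mathbf p$ is interior and the $\psi(p_i)$ are not all zero, we may let $\kappa\to0$ and use continuity. We conclude that $\Pi_n$ selects $\mathbf p$ from

$$\Big\{\mathbf x\in K^n:\ \sum_i\psi(p_i)(x_i-p_i)\ge0\Big\}.$$

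This set contains every $C$ with $\Pi_n^\varphi(C)=\mathbf p$. By consistency, $\Pi_n$ and $\Pi_n^\varphi$ therefore agree on all feasible sets in $(a,b)^n$ that do not contain $\mathbf v^0$. Any feasible $C$ not containing $\mathbf v^0$ is the limit of such sets $\mathbf v^0+\tau(C-\mathbf v^0)$ as $\tau\uparrow1$. So the two rules agree on $C$ as well.

Finally, suppose that $\mathbf v=\Pi_n(K^n)$ differs from $\mathbf v^0$. By consistency, $\Pi_n$ selects $\mathbf v$ from $[(\mathbf v^0+\mathbf v)/2,\mathbf v]$, whereas $\Pi_n^\varphi$ selects the other endpoint. This contradicts the preceding paragraph. Hence $\Pi_n(K^n)=\mathbf v^0$, and both rules select $\mathbf v^0$ from every feasible set containing it. Thus $\Pi_n=\Pi_n^\varphi$.

For part (i) of the corollary take $\psi(x)=x$. For part (ii) take $\psi(x)=\frac14\log(x/\sqrt{ab})$. Then (3.5) is the Cauchy–Schwarz inequality

$$\Big(\int_y^x\frac{du}{2\sqrt u}\Big)^2\le(x-y)\int_y^x\frac{du}{4u},$$

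and the ratio of its two sides tends to 1, uniformly on $[a,b]$, as $|x-y|\to0$. □
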